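# IDENTIFIABILITY GEOMETRY WITHOUT DERIVATIVES: A SHARP ROUGHNESS THRESHOLD FOR TRANSLATION-INVARIANT GAUSSIAN SENSORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Directional sensing decisions are usually based on Jacobian information matrices, although an image with sharp occlusion boundaries has no Jacobian. We study a replacement obtained by linearizing the sensor at the scale of its own predicted error. Our setting has a Gaussian prior, white Gaussian noise, and a fixed action path, and signal distances depend only on state differences. We assume that the sensor spectrum along each ray is a nonincreasing multiple of $s^{-1-\alpha}$, where $0<\alpha\le1$ and sharp edges correspond to $\alpha=1$. We prove that the resulting matrix determines the Bayes risk in every direction, up to constants depending only on $\alpha$, if and only if $\alpha>1/2$. For $\alpha\le1/2$, its predicted accuracy remains attainable up to a constant, but the best estimator can be better by a factor that grows with the dimension. The edge case arises as a local small-noise limit of piecewise Lipschitz images. We also show that this geometry cannot generally be accumulated by addition. For sharp edges in dimension $d\ge4$, no finite list of bounded additive statistics determines directional risk within any bounded factor. Such a list does exist for $d=2$.

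## 1 INTRODUCTION

A robot comparing viewpoints needs to know how accurately each one will determine the pose direction relevant to its task. The usual answer differentiates the observation map, adds the resulting information matrices, and inverts their sum. Epistemic forward models (Anonymous, 2026) make this matrix a learning target. They use finite differences of rendered images as supervision and add a predicted increment to the accumulated geometry.

That work notes that its Gaussian interpretation may fail at rendering discontinuities. Such discontinuities occur whenever an object moves against a contrasting background. The squared image distance then grows linearly with the displacement, and the Fisher information is infinite (Donoho & Grimes, 2005; Wakin et al., 2005). We ask: **When does a linearization still determine the attainable accuracy in each direction, and can that accuracy be tracked by adding increments?**

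First, we find **the exact roughness threshold for self-consistent linearization**. We regress the signal on Gaussian perturbations whose covariance equals the predicted error covariance. Theorem 1 compares this prediction with the true Bayes covariance for translation-invariant Gaussian sensors with a Gaussian prior and a monotone spectrum of exponent $\alpha$. The two agree in every direction, up to factors independent of dimension, blur, and noise level, exactly when $\alpha>1/2$.

Second, we identify **the geometry of occlusion boundaries**. Proposition 1 derives the case $\alpha=1$ as a local small-noise limit of images with regular moving contours. Each contour element then contributes information inversely proportional to the uncertainty in its own position.

Third, we establish **a limit on additive accumulation**. Theorem 2 shows that for sharp edges and $d\ge4$, every bounded finite-dimensional additive target confuses scenes whose directional risks differ by an arbitrarily large factor. This includes the pose dimension $d=4$ used by Anonymous (2026).

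## 2 Related Work

**Accuracy limits for nonregular models.** Ibragimov & Has'minskii (1981) develop fixed-dimensional asymptotics for discontinuous signals, and Rubin & Song (1995) compute the limiting risk for one jump. Lin et al. (2019) introduce a Hellinger information for nonregular experimental design and prove a minimax lower bound. Cramér–Rao and Ziv–Zakai bounds have been applied to image alignment (Robinson & Milanfar, 2004; Aguerrebere et al., 2016). Theorem 1 gives matching bounds in each direction with dimension-free constants, and locates where such a comparison fails.

**Smoothing and self-consistent information.** Gupta et al. (2022; 2023) bound location-estimation error by smoothed Fisher information. Their multivariate guarantees require sample sizes that depend on effective dimensions. Iterated linearization under a Gaussian posterior approximation is due to García-Fernández et al. (2015). Our iteration is a variant that omits their residual covariance. For sharp edges, its fixed point is a regularized version of the ellipsoid of Lewis (1978). Our convergence argument follows Cohen & Peng (2015).

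**Predictive targets and proof methods.** Anonymous (2026) characterizes sufficient targets when the cost is defined by an information matrix. We use the actual estimation risk as the cost. Our estimator follows the coarse-to-fine principle of Lucas & Kanade (1981). Our lower bound borrows the use of Wiener-chaos hierarchies and level-dependent cutoffs from Landim et al. (2004) and Gubinelli & Perkowski (2020). Theorem 2 uses the regularity of spherical averaging operators, an idea also used by Lafforgue (2008).

## 3 Measuring What a Rough Sensor Makes Identifiable

Let $x\sim\mathcal N(0,\Gamma_0^{-1})$ in $\mathbb R^d$, where $\Gamma_0$ is positive definite. A fixed action path produces $Y=\mu(x)+W$, where $\mu$ takes values in a real Hilbert space and $W$ is independent white noise. We write $\preceq$ for the positive semidefinite order. The Bayes covariance is defined as

$$M=\mathbb E\,\mathrm{Cov}(x\mid Y).\tag{1}$$

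Thus $g^\top Mg$ is the least mean squared error for the query $\langle g,x\rangle$.

We consider translation-invariant sensors, whose distances have the form

$$\psi(h)=\|\mu(x+h)-\mu(x)\|^2=2\int(1-\cos\langle\omega,h\rangle)\,\nu(d\omega),\qquad\int\min(1,|\omega|^2)\,d\nu<\infty.\tag{2}$$

Sensors with equal distances are related by an isometry and define equivalent experiments. We may therefore take $\mu(x)=e^{i\langle\omega,x\rangle}-1$ in $L^2(\nu)$, and we may symmetrize $\nu$.

Independent views add their spectral measures $\nu$. A linear channel with information $\Gamma$ is absorbed by adding $\Gamma$ to $\Gamma_0$. With only such channels and prior precision $\rho I$, Eq. (1) is the ridge kernel $(\Gamma+\rho I)^{-1}$.

**Definition 1** (Roughness class)**.** For $\alpha\in(0,1]$, the class $\mathcal C_\alpha$ consists of the measures in Eq. (2) that can be written as

$$\nu=\int\lambda(dz)\int_0^\infty\delta_{su_z}\,a_z(s)\,s^{-1-\alpha}\,ds.\tag{3}$$

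Here $\lambda$ is a $\sigma$-finite measure, each $u_z$ is a unit vector, and each $a_z\ge0$ is nonincreasing.

The class is closed under sums and linear changes of coordinates, and it grows as $\alpha$ decreases. Constant $a_z$ gives a multiple of $|\langle u_z,h\rangle|^\alpha$ in Eq. (2). An isolated straight edge of strength $w$, displaced by $\langle u_z,x\rangle$ and blurred by a kernel $\varkappa$, has $\alpha=1$ and $a_z=(w/\pi)|\widehat\varkappa|^2$. Hence $\mathcal C_1$ contains every collection of such edges with sharp or Gaussian profiles.

For $h\sim\mathcal N(0,\Sigma)$, let $J_\Sigma=\mathbb E[\mu(x+h)h^\top]\Sigma^{-1}$ be the least-squares slope of the signal at a fixed state $x$. The linearized information map is defined as

$$\mathcal T(\Gamma)=\Gamma_0+J_{\Gamma^{-1}}^\top J_{\Gamma^{-1}}=\Gamma_0+\int\omega\omega^\top e^{-\omega^\top\Gamma^{-1}\omega}\,\nu(d\omega).\tag{4}$$

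It discounts frequencies whose phase is uncertain at precision $\Gamma$.

**Theorem 1** (When linearization determines directional risk)**.** *Let $\alpha\in(0,1]$. Parts (i)–(iii) hold for every $d$, every positive definite $\Gamma_0$, and every $\nu\in\mathcal C_\alpha$. The constants $c_\alpha,C_\alpha>0$ depend only on $\alpha$, and $c>0$ is absolute.*

*(i) The map $\mathcal T$ has a unique positive definite fixed point $\Gamma_\star$. Its iterates converge geometrically from every positive definite starting point.*

*(ii) The Bayes covariance satisfies $M\preceq C_\alpha\Gamma_\star^{-1}$.*

*(iii) If $\alpha>1/2$, then also $M\succeq c\,(\alpha-\tfrac12)^4\,\Gamma_\star^{-1}$.*

*(iv) If $\alpha\le1/2$, then for each $d\ge2$ there are $\Gamma_0$, $\nu\in\mathcal C_\alpha$, and a unit vector $g$ such that*

$$\frac{g^\top\Gamma_\star^{-1}g}{g^\top Mg}\ \ge\ c_\alpha\sum_{1\le k\le(d-1)^{1/4}}k^{-2\alpha}.\tag{5}$$

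*The sum has order $\log d$ for $\alpha=1/2$ and order $d^{(1-2\alpha)/4}$ for $\alpha<1/2$.*

The threshold comes from pairs of frequencies. Two frequencies may have unknown individual phases but an informative phase difference. In the construction for part (iv), pairs near frequency $k$ contribute information proportional to $k^{-2\alpha}$. Linearization omits these terms, and their sum is finite exactly when $\alpha>1/2$. Part (iii) shows that interactions of all orders are then harmless. Proofs are given in Appendices A and B.

**Corollary 1** (Directional action selection)**.** *Fix $\alpha\in(1/2,1]$ and finitely many candidate paths with spectra in $\mathcal C_\alpha$. For every query $g$, a path minimizing $g^\top\Gamma_\star^{-1}g$ has Bayes risk within a factor depending only on $\alpha$ of the best candidate.*

This follows by applying part (ii) to the selected path and part (iii) to the best one.

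## 4 Geometry of Occlusion Boundaries

### 4.1 From Rendered Images to Sharp Sensors

Let $\mathcal D\subset\mathbb R^2$ be a closed rectangle. We model the image at pose $p$ as $I_p(r)=F_{\iota(p,r)}(p,r)$, where $\iota(p,r)$ records which of finitely many $C^2$ functions $\phi_j(p,r)$ are positive. The vector-valued functions $F_\iota$ are bounded and Lipschitz.

We assume that $\nabla_r\phi_j(0,\cdot)$ does not vanish on the contour $\{r\in\mathcal D:\phi_j(0,r)=0\}$. We also assume that the contours meet one another and $\partial\mathcal D$ at finitely many points. On contour $j$, let $w$ be the squared norm of the image jump, and let $v=\nabla_p\phi_j/|\nabla_r\phi_j|$ at $p=0$.

**Proposition 1** (Local limit at occlusion boundaries)**.** *Under these assumptions, let $p=\eta x$ with $x\sim\mathcal N(0,\Gamma_0^{-1})$, and observe $I_p$ in white noise of variance $\eta$. As $\eta\to0$, the Bayes covariance of $p$ is $\eta^2(M+o(1))$. Here $M$ belongs to the sensor in $\mathcal C_1$ with*

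$$\psi(h)=\int_{\rm contours}w\,|\langle v,h\rangle|\,d\ell.\tag{6}$$

### 4.2 The Self-Consistent Teacher

A *sharp scene* is a finite measure $m$ on the unit sphere, with $\psi_m(h)=\int|\langle u,h\rangle|\,m(du)$. For $\Gamma_0=\rho I$, the fixed-point equation becomes

$$\Gamma_\star=\rho I+\frac1{2\sqrt\pi}\int\frac{uu^\top}{\sqrt{u^\top\Gamma_\star^{-1}u}}\,m(du).\tag{7}$$

By Theorem 1, its inverse is within absolute constant factors of $M$. For one unit edge with $d=1$ and $\rho\to0$, it predicts $4\pi\approx12.6$. The exact flat-prior risk is $16\zeta(3)\approx19.2$ (Rubin & Song, 1995).

Coordinatewise finite differences have no such guarantee. For the ideal edge $\mathbf 1\{s<x_1+2x_2\}$, central differences with step $\eta$ have Gram matrix $\frac1{2\eta}\begin{pmatrix}1&1\\1&2\end{pmatrix}$. This matrix is well conditioned for every $\eta$, although the signal is constant along $(2,-1)$. Equation (7) adds no information in that direction.

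Pairwise distinguishability can also mislead. Let $m$ be uniform, scaled so that $\psi_m(h)=|h|$, and let $\rho\le1/d$. States a large constant distance apart are then easy to distinguish. Nevertheless, Eq. (7) and Theorem 1 give risk of order $d$ in every unit direction.

## 5 Limits of Additive Accumulation

A new view adds to $m$, but it also changes every denominator in Eq. (7). We therefore ask whether a larger statistic can be updated by addition. Fix $\Gamma_0=\rho I$, and write $M(m)$ for the Bayes covariance of a sharp scene.

**Definition 2** (Approximately sufficient additive target)**.** An additive target has the form $T(m)=\int f\,dm$, where $f$ is a bounded Borel map from the sphere to some $\mathbb R^q$. It is *$A$-sufficient* if $T(m)=T(m')$ implies $M(m)\preceq A\,M(m')$.

Any deterministic rule that sees only the targets and the query needs this property to choose within a factor $A$ of the optimum. Indeed, exchanging two actions with equal targets leaves its input unchanged (Anonymous, 2026, Theorem 1(i)).

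**Theorem 2** (What addition can preserve)**.** *Fix $\rho>0$ and consider sharp scenes.*

*(i) For $d=2$, an $A$-sufficient additive target exists with absolute constants $q$ and $A$.*

*(ii) For $d\ge4$, no additive target is $A$-sufficient for any finite $q$ and $A$.*

For linear sensors, $d(d+1)/2$ additive coordinates determine the risk exactly. Part (ii) rules out even an approximate analogue for sharp edges, regardless of the decoder. Appendix C gives the proof.

## 6 Discussion and Conclusion

For the sensors studied here with $\alpha>1/2$, one matrix describes all directional risks up to constants, even when derivatives do not exist. It can be computed by perturbing the state at the scale of the predicted error. For sharp edges in dimension at least four, it cannot be recovered from finitely many bounded additive statistics, even approximately.

The results concern Gaussian priors, white noise, translation-invariant distances, and fixed paths. General moving contours are covered only through the local limit. The constants in our proofs are very large, and we report no experiments. The scenes in Theorem 2(ii) have unbounded signal strength, so that result does not exclude useful additive approximations on a bounded range. The case $d=3$ of Theorem 2, the correct geometry for $\alpha\le1/2$, and adaptively chosen paths remain open.

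## A Fixed Point, Lower Bound, and Threshold

### A.1 Proof of Theorem 1(i) and Normalization

Let $\mathcal T^\circ$ be Eq. (4) with the exponential replaced by $\mathbf 1\{\omega^\top\Gamma^{-1}\omega\le1\}$. Both maps are finite and order preserving. For $t\ge1$, substitute $s\mapsto\sqrt t\,s$ in Eq. (3). Since $a_z$ is nonincreasing,

$$\mathcal T(t\Gamma)\preceq t^{1-\alpha/2}\mathcal T(\Gamma),$$

and the same holds for $\mathcal T^\circ$. Both maps therefore contract the complete Thompson metric

$$d_T(A,B)=\min\{\log t:A\preceq tB,\ B\preceq tA\}$$

by the factor $1-\alpha/2$. This proves part (i) and gives a fixed point $\Gamma^\circ$ of $\mathcal T^\circ$.

For nonincreasing $a\ge0$,

$$\int_1^\infty a(s)s^{1-\alpha}e^{-s^2}ds\le\frac{a(1)}2\le\int_0^1a(s)s^{1-\alpha}ds.\tag{8}$$

Rescaling each ray gives $e^{-1}\mathcal T^\circ\preceq\mathcal T\preceq2\mathcal T^\circ$. The contraction property then yields $d_T(\Gamma_\star,\Gamma^\circ)\le2/\alpha$.

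It suffices to prove parts (ii) and (iii) for $\Gamma^\circ$. For these parts, choose coordinates in which $\Gamma^\circ=I$, and write Eq. (3) in those coordinates. The fixed-point equation and Eq. (8) give

$$\Gamma_0+\int_{|\omega|\le1}\omega\omega^\top d\nu=I,\qquad\int a_z(1)u_zu_z^\top\,\lambda(dz)\preceq2I.\tag{9}$$

### A.2 Proof of Theorem 1(iii)

**A spectral estimate.** Put $\kappa=12/(\alpha-1/2)$. We claim that for all $L\ge1$ and $p\in\mathbb R^d$,

$$\int\frac{\omega\omega^\top}{(L+|p+\omega|)^{3/2}}\,d\nu\ \preceq\ \kappa\Big(1+\frac{|p|}L\Big)^{1/2}I.\tag{10}$$

Frequencies $|\omega|\le1$ contribute at most $I$. On a ray $u$, split the remaining integral at $s=2(L+|p|)$. Below that point, use $s^{1-\alpha}\le\sqrt s$ and $|p+su|\ge|s-|p||$. Above it, use $|p+su|\ge s/2$. This gives

$$\int_1^\infty\frac{s^{1-\alpha}\,ds}{(L+|p+su|)^{3/2}}\le4\sqrt2\Big(1+\frac{|p|}L\Big)^{1/2}+\frac{2\sqrt2}{\alpha-1/2}.$$

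Now $a_z(s)\le a_z(1)$ and Eq. (9) prove the claim. Equation (10) also holds after symmetrizing or restricting $\nu$.

**An identity for every estimator.** Fix a unit vector $g$. By martingale convergence and truncation, it suffices to consider bounded estimators $\widehat G$ of $\langle g,x\rangle$ that use only frequencies $1/N\le|\omega|\le N$, for some $N$. Let $r$ be the risk of such an estimator, and symmetrize and restrict $\nu$ accordingly.

We take $\mu(x)=e^{i\langle\omega,x\rangle}$ in the real space of functions satisfying $\varphi(-\omega)=\overline{\varphi(\omega)}$. Its complexification is $L^2(\nu;\mathbb C)$. Write $\|f\|_n^2=\frac1{n!}\int|f|^2d\nu^n$.

The map $y\mapsto\mathbb E\widehat G(y+W)$ is smooth. Its $n$th derivative, extended complex-multilinearly, has a symmetric kernel $\Phi_n(y;\cdot)\in L^2(\nu^n)$. The Wiener chaos expansion (Nualart, 2006, Chapter 1) states that

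$$\mathbb E\widehat G(y+W)^2=\sum_{n\ge0}\|\Phi_n(y)\|_n^2.$$

For $S=(\omega_1,\dots,\omega_n)$, put $p_S=\sum_j\omega_j$ and define

$$F_n(x;S)=e^{i\langle p_S,x\rangle}\Phi_n(\mu(x);S)-\mathbf 1\{n=0\}\langle g,x\rangle.$$

Then $r=\mathbb E\sum_n\|F_n(x)\|_n^2$. Let $f_n=\mathbb EF_n(x)$ and $q_n=\mathbb E\nabla_xF_n(x)$. Gaussian integration by parts gives $q_n=\Gamma_0\mathbb E[xF_n(x)]$. Bessel's inequality for the orthonormal variables $1$ and $(\Gamma_0^{1/2}x)_j$, together with $\Gamma_0\preceq I$, yields

$$\|f_n\|_n^2+\|q_n\|_n^2\le r.\tag{11}$$

The chain rule gives

$$q_n=ip_Sf_n+iA_n-\mathbf 1\{n=0\}g,\qquad A_n(S)=\int\omega f_{n+1}(S,\omega)\,\nu(d\omega).\tag{12}$$

These differentiations are valid because $\nu$ is finite with bounded support and each $\|\Phi_n(y)\|_n$ is bounded in $y$.

**Closing the hierarchy.** Define

$$L_n=16\kappa^2(n+1)^2,\qquad w_n(S)=L_n+|p_S|,\qquad b_n=\|w_n^{3/4}f_n\|_n.$$

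Apply Cauchy–Schwarz and Eq. (10) with $L=L_{n+1}\ge L_n$. We obtain

$$|A_n(S)|^2\le\kappa\Big(\frac{w_n(S)}{L_n}\Big)^{1/2}\int w_{n+1}(S,\omega)^{3/2}|f_{n+1}(S,\omega)|^2\,\nu(d\omega).$$

Consequently, $|A_0|\le\sqrt\kappa\,b_1$ and

$$\|w_n^{-1/4}A_n\|_n\le\sqrt{\kappa(n+1)}\,L_n^{-1/4}b_{n+1}=\tfrac12b_{n+1}.$$

For $n\ge1$, Eq. (12) gives

$$w_n^{3/4}|f_n|\le L_n^{3/4}|f_n|+|q_n|+w_n^{-1/4}|A_n|.$$

Hence Eq. (11) implies $b_n\le2L_n^{3/4}\sqrt r+b_{n+1}/2$. Since $b_n\le(L_n+nN)^{3/4}\sqrt r$, we have $2^{-n}b_n\to0$. Iteration gives $b_1\le C\kappa^{3/2}\sqrt r$ with $C$ absolute.

Finally, Eq. (12) at $n=0$ yields $1\le|q_0|+|A_0|\le(1+C\kappa^2)\sqrt r$. Thus $r\ge c(\alpha-1/2)^4$. □

### A.3 Proof of Theorem 1(iv)

Put $N=d-1$ and write $x=(\theta,y_1,\dots,y_N)$, with coordinate vectors $e_0,\dots,e_N$. Take $\Gamma_0=\mathrm{diag}(N,1,\dots,1)$, $g=e_0$, and

$$\nu=\sum_{j=1}^N\sum_\pm\int_0^\infty\delta_{s(e_j\pm e_0)}\,s^{-1-\alpha}ds.$$

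**The predicted risk.** Symmetry and uniqueness give $\Gamma_\star=\mathrm{diag}(\gamma_0,\gamma,\dots,\gamma)$. Let $\sigma^2=1/\gamma_0+1/\gamma$ and $k_\alpha=\int_0^\infty s^{1-\alpha}e^{-s^2}ds$. Equation (4) becomes

$$\gamma=1+2k_\alpha\sigma^{\alpha-2},\qquad\gamma_0=N\gamma.$$

Since $\sigma^{-2}\le\gamma$, we have $\gamma\le1+2k_\alpha\gamma^{1-\alpha/2}$. Thus $\gamma$ is bounded in terms of $\alpha$, and $g^\top\Gamma_\star^{-1}g\ge c_\alpha/N$.

**A better estimator.** Let $K=\lfloor N^{1/4}\rfloor$ and $\chi(t)=\int_{-1/2}^{1/2}e^{ist}ds$. The function $\chi$ is real, bounded, and Lipschitz. For $1\le k\le K$, integrating each ray's observation over $[k-\frac12,k+\frac12]$ gives

$$U_{jk}^\pm=e^{ik(y_j\pm\theta)}\chi(y_j\pm\theta)+\varepsilon_{jk}^\pm.$$

The noises are independent and centered, with $\mathbb E|\varepsilon_{jk}^\pm|^2\le Ck^{1+\alpha}$. Define

$$Q_k=\frac1N\sum_j\mathrm{Im}\big(U_{jk}^+\overline{U_{jk}^-}\big),\qquad\widehat\beta=\frac1N\sum_j\chi(y_j+\theta)\chi(y_j-\theta).$$

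Given $x$, the $Q_k$ are independent, with means $\widehat\beta\sin(2k\theta)$ and variances at most $Ck^{2+2\alpha}/N$. Put $\beta=\mathbb E\chi(y_1)^2>0$ and $S_K=\sum_{k\le K}k^{-2\alpha}$. We estimate $\theta$ by

$$\widehat\theta=\frac1{S_K}\sum_{k\le K}k^{-2\alpha}\frac{Q_k}{2k\beta}.$$

Its conditional variance is at most $C/(NS_K)$. Its conditional bias is at most $CK^2|\theta|^3+C|\theta||\widehat\beta-\beta|$ in absolute value. Moreover, $\mathbb E[(\widehat\beta-\beta)^2\mid\theta]\le1/N+C\theta^2$.

The mean squared bias is therefore at most $C(K^4N^{-3}+N^{-2})\le2CN^{-2}$. Since $S_K\le N$, we obtain $g^\top Mg\le C'/(NS_K)$. This proves Eq. (5). □

## B Attaining the Predicted Accuracy

This appendix proves Theorem 1(ii) under the normalization in Eq. (9). We use the Gaussian Poincaré inequality, $\mathrm{Var}f(\xi)\le\mathbb E|\nabla f(\xi)|^2$ for standard Gaussian $\xi$ and Lipschitz $f$. In high dimension, some contour elements may be poorly located at every stage, so we avoid a union bound over them.

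### B.1 A Coarse-to-Fine Estimator

**Low frequencies.** Each function $a_z(s)\mathbf 1\{s\le1\}$ is, almost everywhere, a positive mixture of indicators $\mathbf 1\{s\le r\}$ with $r\le1$. Rescaling these intervals gives a $\sigma$-finite measure $m$ on the unit ball such that

$$\nu|_{\{|\omega|\le1\}}=(2-\alpha)\int m(dv)\int_0^1\delta_{sv}s^{-1-\alpha}ds,\qquad\Gamma_0+\int vv^\top dm=I.\tag{13}$$

Since $2-\alpha\ge1$, we can simulate the sensor $e^{is\langle v,x\rangle}-1$ in $L^2(m(dv)s^{-1-\alpha}ds)$ on $0<s\le1$. We call it $\mu$ in this appendix.

**Windows.** For an integer $R\ge3$, take the probability density proportional to $(\sin(t/2R)/(t/2R))^{2R}$. Its spectrum lies in $[-1,1]$. The unnormalized function exceeds $1/2$ on $[-1,1]$, so the density's mass outside $[-6R,6R]$ is at most

$$2\int_{6R}^\infty(2R/t)^{2R}dt\le12\cdot9^{-R}\le e^{-R}.$$

Let $\varphi_R$ be its convolution with $\mathbf 1_{[-7R,7R]}$. Then $\varphi_R$ is even, takes values in $[0,1]$, and is at least $1-e^{-R}$ on $[-R,R]$. It is $1$-Lipschitz by Bernstein's inequality.

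Fourier inversion gives $\varphi_R(t)=\int_0^1h_R(s)\cos(st)\,ds$ with $|h_R(s)|\le\min(5R,1/s)$. Hence

$$\int_0^1h_R(s)^2s^{\alpha-1}ds\le\frac{26}\alpha R^{2-\alpha}.\tag{14}$$

**Scales.** By decreasing $\alpha$, we may assume from the outset that $1/\alpha$ is an integer. Put

$$D=256^{1/\alpha},\qquad R_k=D^k,\qquad s_k=(D/8)^k,\qquad\pi_k=(26/\alpha)4^{-k}.$$

Then $\pi_ks_k^2=(26/\alpha)R_k^{2-\alpha}$. We use levels $k_0\le k\le K$. The integer $k_0$ is sufficiently large in terms of $\alpha$ alone, and in particular $\sum_{k\ge k_0}\pi_k<1$. Choose $K>k_0$ so that $\Gamma_0^{-1}\preceq\pi_Ks_K^2I$.

**Splitting the data.** Regard the prior as the observation $0=\Gamma_0^{1/2}x+\zeta$, where $\zeta=-\Gamma_0^{1/2}x$ is standard Gaussian. Split this observation and $Y$ into copies with independent noises of variance $1/\pi_k$.

To do so, add an unused share so that the $\pi_k$ sum to one. Draw independent Gaussian noises $\zeta_k'$ of variance $1/\pi_k$, and add $\zeta_k'-\sum_l\pi_l\zeta_l'$ to copy $k$. Treat $Y$ in the same way. The noises in the copies of $Y$ are independent of $x$ and of the prior copies.

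**Updates.** Initialize $\widehat x_K$ by multiplying prior copy $K$ by $\Gamma_0^{-1/2}$. Given $\widehat x_{k+1}$, write $e=\widehat x_{k+1}-x$. Subtract $\mu(\widehat x_{k+1})$ from copy $k$ of $Y$, and take its real inner products with the coordinates of

$$i\,v\,h_{R_k}(s)\,s^\alpha e^{is\langle v,\widehat x_{k+1}\rangle}.$$

The result is $-\int v\big(\int_0^{\langle v,e\rangle}\varphi_{R_k}\big)dm$ plus Gaussian noise. The covariance of this noise does not depend on $\widehat x_{k+1}$. The noise is therefore independent of the prior copies and all higher levels.

Prior copy $k$ similarly supplies $-\Gamma_0e$ plus noise of covariance $\Gamma_0/\pi_k$. Add both statistics to $\widehat x_{k+1}$ to obtain $\widehat x_k$. By Eqs. (13) and (14), the total noise covariance is at most $s_k^2I$. At every level, including $K$, add independent noise to make it exactly $s_k^2I$.

With $b_k=1-\varphi_{R_k}$, the errors $e_k=\widehat x_k-x$ now satisfy

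$$e_K=s_K\xi_K,\qquad e_k=G_k(e_{k+1})+s_k\xi_k,\qquad G_k(e)=\int v\Big(\int_0^{\langle v,e\rangle}b_k\Big)dm,\tag{15}$$

where the $\xi_k$ are independent standard Gaussian vectors. Each $e_k$ is odd in $\xi=(\xi_{k_0},\dots,\xi_K)$ and has mean zero. The Jacobians

$$B_k=\nabla G_k(e_{k+1})=\int vv^\top b_k(\langle v,e_{k+1}\rangle)\,dm$$

satisfy $0\preceq B_k\preceq I$. For $i>j$, the gradient of $\langle g,e_j\rangle$ with respect to $\xi_i$ is $s_iB_{i-1}\cdots B_jg$.

### B.2 Two Auxiliary Estimates

**Lemma 1** (Rare events)**.** *Let $\xi$ be standard Gaussian, let $Z$ be continuous, and let $V(\xi)\in[0,1]$ satisfy $\mathbb EV\le p\le1/2$. If $r\ge\sqrt{2\log(1/p)}$, then*

$$\mathbb E[VZ^2]\le4p\,\mathbb E\sup_{|w|\le r}Z(\xi+w)^2.$$

*Proof.* Let $\Phi$ be the standard normal distribution function, and let $E^r$ be the $r$-enlargement of a Borel set $E$. Gaussian isoperimetry (Borell, 1975) states that $\Pr(E^r)\ge\Phi(\Phi^{-1}(\Pr E)+r)$.

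If $\Pr E\ge p$, this gives $\Pr(E^r)\ge1/2$. If $\Pr E<p$, it gives $\Pr(E^r)\ge\Pr E/(2p)$, because log-concavity makes $\Phi(y+r)/\Phi(y)$ nonincreasing. In both cases, $\Pr E\le2(p+\Pr E)\Pr(E^r)$.

Apply this to $E=\{V>\theta,\ Z^2>y\}$ to obtain

$$\Pr E\le2\big(p+\Pr(V>\theta)\big)\Pr\Big(\sup_{|w|\le r}Z(\xi+w)^2>y\Big).$$

Integrate over $0<\theta<1$ and $y>0$. □

**Lemma 2** (Stability under separate perturbations)**.** *Fix $k_0\le j\le k<K$ and $|g|\le1$. Put $Z_v(\xi)=\langle g,B_j\cdots B_{k-1}v\rangle$, where an empty product is $I$. For every $\xi$, $l$, and $r$,*

$$\int\sup_wZ_v(\xi+w)^2\,m(dv)\le(1+2s_lr)^{2k},$$

*where $w$ ranges over vectors of norm at most $r$ supported on levels at most $l$.*

*Proof.* Each $G_i$ is $1$-Lipschitz, so such a $w$ moves every $e_i$ by at most $\Delta=2s_lr$. Let primes denote evaluation at $\xi+w$, and define

$$N_i(y)^2=\int\sup_w\langle y,B_i'\cdots B_{k-1}'v\rangle^2\,m(dv).$$

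Equation (13) gives $N_k(y)\le|y|$. Since $b_i$ is $1$-Lipschitz, Cauchy–Schwarz and Eq. (13) give

$$|\langle y,(B_i'-B_i)z\rangle|\le\Delta\Big(\int\langle y,u\rangle^2\langle u,z\rangle^2\,m(du)\Big)^{1/2}.$$

Substitute $z=B_{i+1}'\cdots B_{k-1}'v$, take the supremum over $w$, and take the $L^2(m)$ norm in $v$. We obtain

$$N_i(y)\le N_{i+1}(B_iy)+\Delta\Big(\int\langle y,u\rangle^2N_{i+1}(u)^2\,m(du)\Big)^{1/2}.$$

As $|u|\le1$, the bound $N_{i+1}(y)\le\beta|y|$ for all $y$ implies $N_i(y)\le\beta(1+\Delta)|y|$. Iteration proves the lemma. □

### B.3 Proof of Theorem 1(ii)

We prove by downward induction on $k$ that

$$\mathbb E|B_k\cdots B_jg|^2\le\exp(-16^k)\qquad(k_0\le j\le k<K,\ |g|\le1).\tag{16}$$

For sufficiently large $k_0$ and all $l>k_0$,

$$\delta_l^2:=\sum_{i\ge l}s_i^2\exp(-16^{i-1})\le\exp\big(-\tfrac34\,16^{l-1}\big).\tag{17}$$

Assume Eq. (16) for all indices greater than $k$. This assumption is empty when $k=K-1$. Fix $|v|\le1$, and put $V=b_k(\langle v,e_{k+1}\rangle)$ and $t=\exp(-2\cdot16^k)$. The induction hypothesis gives

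$$\sum_{i\ge l}\mathbb E|\nabla_{\xi_i}V|^2\le\sum_{i\ge l}\mathbb E|\nabla_{\xi_i}\langle v,e_{k+1}\rangle|^2\le\delta_l^2\qquad(l\ge k+2).\tag{18}$$

**The window is rarely missed.** The variable $\langle v,e_{k+1}\rangle$ is the sum of $s_{k+1}\langle v,\xi_{k+1}\rangle$ and a centered function of higher levels. By Eq. (18) and the Poincaré inequality, the latter has variance at most $\delta_{k+2}^2$. Therefore, for large $k_0$,

$$\mathbb EV\le e^{-R_k}+2\exp\Big(-\frac{64^{k+1}}{8D^2}\Big)+\frac{4\delta_{k+2}^2}{R_k^2}\le t.$$

**Assigning a miss to a level.** Starting from $V_1=V$, define for $1\le n\le K-k$

$$U_n=\mathbb E[V_n\mid\xi_i,\ i>k+n],\qquad V_{n+1}=\min\{1,(t^{-n}U_n-1)_+\}.$$

Jensen's inequality and Eq. (18) give $\sum_{i\ge l}\mathbb E|\nabla_{\xi_i}V_n|^2\le t^{-n(n-1)}\delta_l^2$ for $l\ge k+2$.

We claim that $\mathbb EV_n\le t^n$. This holds for $n=1$. If it holds for $n$, then $\mathbb EU_n\le t^n$, and the Poincaré inequality gives

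$$\mathbb EV_{n+1}\le t^{-n}\sqrt{\mathrm{Var}\,U_n}\le t^{-n(n+1)/2}\delta_{k+n+1}\le t^{n+1}.$$

The last step uses Eq. (17) and $\frac38\,16^n\ge(n+1)(n+2)$.

For $n=K-k$, the variable $U_n$ is a constant at most $t^n$, so $V_{n+1}=0$. Also, $V_n\le V_n\mathbf 1\{U_n\le2t^n\}+V_{n+1}$ for every $n$. Hence

$$V\le\sum_{n=1}^{K-k}V_n\mathbf 1\{U_n\le2t^n\}.\tag{19}$$

**Completing the induction.** For the $n$th term, condition on the levels above $k+n$. Apply Lemma 1 with $p=2t^n$ and $r_n=2\cdot4^k\sqrt n$. This gives

$$\mathbb E[VZ_v^2]\le8\sum_nt^n\,\mathbb E\sup_wZ_v(\xi+w)^2,$$

where the $n$th supremum is that of Lemma 2 with $l=k+n$ and $r=r_n$. We have $1+2s_{k+n}r_n\le D^{3kn}$. Since $B_k^2\preceq B_k$, integration over $v$ gives

$$\mathbb E|B_k\cdots B_jg|^2\le\int\mathbb E\big[b_k(\langle v,e_{k+1}\rangle)Z_v^2\big]\,dm\le8\sum_{n\ge1}\big(tD^{6k^2}\big)^n\le\exp(-16^k)$$

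for large $k_0$. This proves Eq. (16).

A final application of the Poincaré inequality gives, for every unit vector $g$,

$$g^\top Mg\le\mathbb E\langle g,e_{k_0}\rangle^2\le s_{k_0}^2+\delta_{k_0+1}^2.$$

The right side depends only on $\alpha$. □

## C Sharp Scenes and Additive Targets

### C.1 Proof of Proposition 1

Put $\mu_\eta(x)=I_{\eta x}/\sqrt\eta$, and let $x,x'$ range over a bounded set. Remove discs of radius $\delta$ around the finitely many points where contours meet one another or the boundary.

Outside these discs, the implicit function theorem shows that each contour moves normally by $-\eta\langle v,x\rangle+o(\eta)$, uniformly. The strip between its two positions has width $\eta|\langle v,x-x'\rangle|+o(\eta)$. The squared image difference on this strip is $w+o(1)$.

Inside the discs, signs change on area $O(\delta\eta)$. Wherever no sign changes, the images differ by $O(\eta)$. Letting $\eta\to0$ and then $\delta\to0$ proves that

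$$\|\mu_\eta(x)-\mu_\eta(x')\|^2\to\psi(x-x')\quad\text{locally uniformly}.\tag{20}$$

To pass to risks, let $\mu_0$ be the limiting sensor. Choose a finitely valued function $x^\delta$ of $x$ with $|x^\delta-x|\le\delta$ whenever $|x|\le1/\delta$. Replacing $\mu_\eta(x)$ by $\mu_\eta(x^\delta)$ changes the law of $(x,Y)$ in total variation by at most

$$\Pr(|x|>1/\delta)+\sup_{|x|\le1/\delta}\|\mu_\eta(x)-\mu_\eta(x^\delta)\|.$$

By Eq. (20), the supremum is $O(\sqrt\delta)$, both at $\eta=0$ and in the limit $\eta\to0$.

For fixed $\delta$, the quantized experiment is equivalent to a finite-dimensional Gaussian experiment. Its means can be taken as the rows of the square root of the Gram matrix of the vectors $\mu_\eta(x^\delta)-\mu_\eta(0)$. These means converge by Eq. (20), so the joint laws converge in total variation.

Finally, with the law of $x$ fixed, the Bayes risk is uniformly continuous in total variation. Indeed, this holds for bounded queries. Truncating $\langle g,x\rangle$ changes the square root of the risk by at most the $L^2$ norm of the removed tail. Letting $\delta\to0$ completes the proof. □

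### C.2 Proof of Theorem 2

We first show that, for every $h$,

$$\rho|h|^2+\frac{\psi_m(h)^2}{4\pi d}\ \le\ h^\top\Gamma_\star h\ \le\ 2\rho|h|^2+\psi_m(h)^2.\tag{21}$$

Put $X=h^\top\Gamma_\star h$ and $\sigma(u)^2=u^\top\Gamma_\star^{-1}u$. Since $|\langle u,h\rangle|\le\sigma(u)\sqrt X$, Eq. (7) gives $X\le\rho|h|^2+\sqrt X\,\psi_m(h)$. This implies the upper bound.

Multiplying Eq. (7) by $\Gamma_\star^{-1}$ and taking traces gives $\int\sigma\,dm\le2\sqrt\pi\,d$. The lower bound then follows from

$$\psi_m(h)^2\le\int\sigma\,dm\int\frac{\langle u,h\rangle^2}\sigma\,dm\le4\pi d\,(X-\rho|h|^2).$$

**Part (i).** Assouad (1983) proves that a doubling metric space, equipped with the square root of its metric, has a bi-Lipschitz embedding in a finite-dimensional Euclidean space. Apply this to the projective line. We obtain a bounded continuous map $\beta$ for which $|\beta(u)-\beta(u')|^2$ is within absolute factors of $|\sin\angle(u,u')|$.

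Take $f=(1,\beta,|\beta|^2)$. For a unit vector $h$ and a perpendicular unit vector $h^\perp$, the target determines $\int|\beta(u)-\beta(h^\perp)|^2\,m(du)$. It therefore determines $\psi_m(h)$ within absolute factors. Equation (21) and Theorem 1 give the same conclusion for $\Gamma_\star$ and $M$.

**Part (ii).** We use scenes supported on the unit sphere $S^3$ of a four-dimensional subspace. For $g\in S^3$, let $\lambda_{g,t}$ be the uniform probability measure on $\{u\in S^3:|\langle u,g\rangle|=t\}$. Define $P_tf(g)=\int f\,d\lambda_{g,t}$.

By the Funk–Hecke formula, $P_t$ vanishes on spherical harmonics of odd degree. On those of even degree $\ell$, it acts by the multiplier

$$c_\ell(t)=\frac{\sin((\ell+1)\vartheta)}{(\ell+1)\sin\vartheta},\qquad t=\cos\vartheta.$$

These multipliers are even in $t$, and their derivatives are bounded on $[-\frac12,\frac12]$ uniformly in $\ell$. Thus $(c_\ell(t)-c_\ell(0))/t$ is uniformly bounded and tends to zero for each $\ell$. Parseval's identity and dominated convergence give

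$$\|P_tf-P_0f\|_{L^2(S^3)}=o(t)\qquad(t\to0).$$

We can therefore choose $g=g_t$ with $|P_tf(g)-P_0f(g)|=o(t)$. Fix points $u_i\in S^3$ whose values $f(u_i)$ form a basis of the span of $f(S^3)$. Write

$$P_tf(g)-P_0f(g)=\sum_i\beta_if(u_i),\qquad\varepsilon_t=\sum_i|\beta_i|=o(t).$$

Let $\beta_i^\pm$ be the positive and negative parts of $\beta_i$, and define two scenes by

$$m=t^{-2}\Big(\lambda_{g,0}+\sum_i\beta_i^+\delta_{u_i}\Big),\qquad m'=t^{-2}\Big(\lambda_{g,t}+\sum_i\beta_i^-\delta_{u_i}\Big).$$

They satisfy $T(m)=T(m')$ exactly.

For the first scene, $\psi_m(g)\le\varepsilon_t/t^2$. Equation (21) gives

$$g^\top\Gamma_\star(m)^{-1}g\ge\frac1{g^\top\Gamma_\star(m)g}\ge\frac1{2\rho+\varepsilon_t^2/t^4}.$$

For the second scene, the two components of $\lambda_{g,t}$ have means $\pm tg$. Jensen's inequality gives $\psi_{m'}(h)\ge|\langle g,h\rangle|/t$. Equation (21) then yields $\Gamma_\star(m')\succeq\rho I+gg^\top/(4\pi d\,t^2)$, so

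$$g^\top\Gamma_\star(m')^{-1}g\le4\pi d\,t^2.$$

By Theorem 1 with $\alpha=1$,

$$\frac{g^\top M(m)g}{g^\top M(m')g}\ge\frac c{d\,(2\rho t^2+\varepsilon_t^2/t^2)}\longrightarrow\infty\qquad(t\to0).$$

Thus $T$ is not $A$-sufficient for any finite $A$. □
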